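# How Long Ray Interference Lasts: Plateau Laws for Regularized On-Policy Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ray interference makes an on-policy learner with shared parameters master its tasks one after another, with plateaus in between. We compute how long these plateaus last in contextual bandits. We assume low initial performance and an objective with a fixed stochastic optimum, as with an entropy bonus or on-policy distillation.

Take $K$ two-action tasks with Gaussian linear features in dimension $d\ge(1+\delta)K$, each starting with success probability of order $p$. Sampled REINFORCE with a leave-one-out baseline solves them all after
$$p^{-(1\pm\varepsilon)\left(1+\sqrt{2K\log K/(d-K)}\right)}$$
rounds, for $p$ and the step size in a stated range. The range includes constant step sizes with polynomially small $p$ when $d/K$ is fixed. Random tasks that take polynomial time separately then take superpolynomial time together. At $d=K$, the unsolved fraction after $t$ rounds is of order $(\log(1/p)/\log t)^2$, down to any fixed level.

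For gradient flow on a general smooth network, we take the limit of vanishing initial probabilities under a non-degeneracy condition. Joint training then becomes a continual learner that learns each new component in the null space of the earlier ones. This gives the exponent of every plateau.

## 1. Introduction

A reinforcement learning (RL) agent collects little useful data on a task that it performs badly. If several tasks share parameters, progress on one can also lower performance on another. Schaul, Borsa, Modayil and Pascanu [1] showed that these effects combine to produce plateaus, and named the phenomenon *ray interference*. They derived its dynamics for two tasks.

Their study of many tasks left two questions. First, the plateaus appeared to lengthen rapidly from stage to stage. They suggested two causes: suppression of the waiting tasks, and the shrinking null space left by the learned ones. Second, they asked why joint training works better than continual learning, given that it is itself sequential. Among their candidate explanations were implicit rehearsal and a better task order.

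We answer both questions for regularized bandits with low initial performance. The answers rest on one description:

> *Joint on-policy training acts as a continual learner. It selects the easiest remaining task and learns it while holding the earlier ones fixed. Each plateau is exponential in how far the selected task has been pushed from its target.*

For random tasks, we can analyse this learner sharply. The log-odds of the waiting tasks become independent Brownian motions. The easiest task is removed at each stage, and its difficulty determines how far the others diffuse.

Earlier lower bounds for softmax policy gradient use a poor initialization of one task [2], a specially built long-horizon problem [3], or a specially built tabular instance [4]. Unregularized training with shared parameters can also lose tasks permanently [5]. In our random model every task is eventually solved, and the question is when. We know of no earlier matching bounds on that time.

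Section 2 treats sampled training on random tasks. Section 3 turns to general networks and continual learning. Section 4 discusses prevalence, a remedy and limitations. Proofs are in the appendices.

## 2. An explicit setting

Each of $K$ contexts, or *tasks*, has a right and a wrong action. In task $k$ the policy $\pi_k$ takes the right action with probability $\sigma(z_k)$, where $\sigma$ is the sigmoid and
$$z_k=z^*-L+\langle\phi_k,w\rangle,\qquad \phi_k\in\mathbb R^d .$$
The weights start at $w=0$, so initial performance is of order $p:=e^{-L}$.

The learner minimizes $\sum_k \mathrm{KL}(\pi_k\|\pi^*)$, where the target $\pi^*$ has fixed log-odds $z^*$. For $z^*=1/\tau$, this is reward maximization with an entropy bonus of weight $\tau$. If $\pi^*$ is a teacher, it is on-policy distillation [6].

In each *round* the learner picks $k$ uniformly and draws two actions $a,a'$ from $\pi_k$. With $R=\log\pi^*-\log\pi_k$, it applies REINFORCE with a leave-one-out baseline [7]:
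$$\Delta w=\eta\,\big(R(a)-R(a')\big)\,\nabla_w\big(\log\pi_k(a)-\log\pi_k(a')\big).$$

**Definition 1 (Depth).** Put $\theta=w/L$. The *depth* of task $k$ is $r_k(\theta)=1-\langle\phi_k,\theta\rangle$, so that $z_k=z^*-Lr_k$. The task is *solved* if $|z_k-z^*|\le1$. Let $T_N$ be the first round at which fewer than $N$ tasks are unsolved.

The update vanishes unless $a\ne a'$, in which case we say that task $k$ is *hit*. A round therefore performs
$$\theta\leftarrow\theta+\eta r_k\phi_k\quad\text{with probability}\quad \frac2K\sigma'(z_k)\asymp\frac{e^{-L|r_k|}}K. \tag{1}$$
This is a randomized Kaczmarz iteration [8] whose sampling rule neglects the largest errors.

### 2.1 Stages

Let $j_1,j_2,\dots$ be the tasks in order of first hit, and $S_k=\{j_1,\dots,j_k\}$. Let $\theta_k$ be the minimum-norm vector that gives depth zero on $S_k$, with $\theta_0=0$. Let $\tilde\phi_k$ be the part of $\phi_{j_k}$ orthogonal to the earlier features. Writing
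$$b_k=r_{j_k}(\theta_{k-1}),\qquad s_k=\|\tilde\phi_k\|^2,$$
we have
$$\theta_k=\theta_{k-1}+\frac{b_k}{s_k}\tilde\phi_k,\qquad \|\theta_k\|^2=\sum_{l\le k}\frac{b_l^2}{s_l}. \tag{2}$$

Under the conditions below, we prove that the run waits near $\theta_{k-1}$ for about $p^{-b_k}$ rounds. It then moves to $\theta_k$ by the tug-of-war conjectured in [1]. Each hit on the new task disturbs the old ones, which recover quickly, and only the null-space part of the step remains.

### 2.2 Plateau lengths with spare capacity

Let the $\phi_k$ be independent $\mathcal N(0,I/d)$ vectors. We assume
$$\eta\le\frac1{10},\qquad L\le K,\qquad \eta L\ge C\sqrt{d/K}\,\log K. \tag{3}$$
Probabilities are over both features and sampling.

**Theorem 1.** *Fix $z^*$ and $\delta,\varepsilon\in(0,1)$. There are $C,x_0>0$ with the following property. If $K\le(1-\delta)d$, $1\le N\le x_0K$ and (3) holds, then with probability tending to one as $K\to\infty$,*
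$$\frac{\log T_N}{\log(1/p)}\in(1\pm\varepsilon)\left(1+\sqrt{\frac{2K}{d-K}\log\frac KN}\right).$$

The first term is the cost of discovering a single task. The second is the cost of interference. Varying $N$ gives the whole tail of the learning curve.

### 2.3 Plateau lengths at capacity

When $d=K$, all tasks can still be solved exactly, but the tail is much heavier.

**Theorem 2.** *Fix $z^*$ and $x,\varepsilon\in(0,1)$. There is $C$ with the following property. If $d=K$, $N=\lceil xK\rceil$ and (3) holds, then with probability tending to one as $K\to\infty$,*
$$\frac1{\sqrt{26x}}-\varepsilon\ \le\ \frac{\log T_N}{\log(1/p)}\ \le\ \frac1{\sqrt x}+\varepsilon .$$

The cause is a conservation law. The sum of the squared depths at $\theta_k$ remains $K+o(K)$. Learning a task passes its squared error on to those still waiting.

### 2.4 Contrast: removing one ingredient

With a separate parameter for each task, depths only decrease and training takes $K^{O(1)}/p$ rounds. With shared parameters but uniformly drawn actions, it takes $K^{O(1)}$ rounds, by the calculation in Lemma 2.

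Now fix $d/K>1$, take $\eta=1/10$, and let $p$ be a large enough inverse power of $K$. Both ablations take polynomial time, whereas Theorem 1 gives
$$T_1=K^{\Theta(\sqrt{\log K})}.$$

## 3. Generalizations

### 3.1 General networks and more actions

Let the policy in context $k$ be $\pi_k=\operatorname{softmax}(Lh_k(\theta))$, where $h_k:\mathbb R^d\to\mathbb R^n$ is any $C^2$ map. Fix targets $\pi_k^*$ of full support. We run gradient descent in continuous time on
$$\Psi=\sum_k\mathrm{KL}(\pi_k\|\pi^*_k)$$
from a fixed point $\theta_0$, and let $L\to\infty$.

Assume that each $h_k(\theta_0)$ has a unique largest entry, at action $a_k$. The *components* are the $M=K(n-1)$ pairs $i=(k,a)$ with $a\ne a_k$. Their depths are $g_i=h_{k,a_k}-h_{k,a}$, all initially positive.

**Definition 2 (Sequential learner).** Start at $\theta_0$ with $S_0=\emptyset$. In stage $m$, let $P(\theta)$ project orthogonally onto the null space of $\{\nabla g_i:i\in S_{m-1}\}$. The *leaders* are the components outside $S_{m-1}$ of smallest depth. Follow
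$$\theta'\in-\operatorname{conv}\{P\nabla g_i: i\text{ is a leader}\} \tag{4}$$
until that depth is zero, and add the leader to form $S_m$. Let $b_m$ be the leaders' depth at the start of the stage.

Call $\theta_0$ *regular* if, in every stage:

- the solution of (4) is unique;
- it ends in finite time with a single leader;
- the gradients of $S_{m-1}$ and the leaders are linearly independent along it, including at its endpoints.

Let $t_0=0$. Let $t_m$ be the first time in the gradient flow at which every action in $S_m$ has log-odds against its $a_k$ within $1/L$ of the target value.

**Theorem 3.** *Let $\theta_0$ be regular. As $L\to\infty$, for every $m\le M$:*

1. *The trajectory on $[t_{m-1},t_m]$ converges in Hausdorff distance to the path of stage $m$.*
2. *$L^{-1}\log(t_m-t_{m-1})\to b_m$.*
3. *For all but a vanishing fraction of this interval, each $\pi_k$ is within $o(1)$ of $\pi_k^*$ conditioned on $a_k$ and its actions in $S_{m-1}$.*
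4. *At all times after $t_m$, the actions in $S_m$ have probabilities bounded away from zero, uniformly in $L$.*

Null-space learning is the principle behind orthogonal gradient descent [9], and its linear form (2) appears in [10]. Those algorithms impose the projection, whereas here it arises from ordinary joint training. Related sequential limits are known for diagonal linear networks [11, 12], and our change of clock follows the approach of [12].

### 3.2 Why plateaus grow

**Corollary 4.** *Suppose the $h_k$ are affine, $\|\nabla g_i\|\le D$, and the Gram matrix of the $\nabla g_i$ has least eigenvalue $\lambda>0$. Then almost every $\theta_0$ is regular, and for regular $\theta_0$,*
$$\sum_m b_m^2\le\frac{D^2}{\lambda}\sum_i g_i(\theta_0)^2 .$$

This separates the two causes proposed in [1]. The exponent of a plateau is determined by suppression alone. A small null space matters because it lengthens the step in (2), which amplifies the suppression of later tasks.

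In affine models, that amplification is necessary for sustained exponential growth. If initial depths are bounded and $b_m\ge cm$ for all $m$, then $D^2/\lambda$ must be at least of order $M^2$.

Poor conditioning can also give much faster growth. Write $\theta=(y_1,\dots,y_M)$ and take $g_m=\gamma_m+y_m-\sum_{l<m}y_l$, with $1\le\gamma_1<\dots<\gamma_M\le2$. Starting from zero, $b_m=\gamma_m+\sum_{l<m}b_l\ge2^{m-1}$.

### 3.3 Joint and continual learning

Theorem 3 confirms the rehearsal hypothesis in this regime. Learned components keep their on-policy probability, so they are corrected exponentially faster than a new one is discovered. Fitting tasks in turn without these corrections gives ordinary successive projections, which can forget [13].

The ordering hypothesis fails for random tasks, as measured by the longest plateau. Consider any rule that selects the next task from the learned features and the depths seen so far, and then applies (2). Lemma 1 holds for every such rule. For $K\le(1-\delta)d$, the upper bound in Appendix A.4 therefore gives
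$$\max_k|b_k|\le1+(1+o(1))\sqrt{2K\log K/(d-K)}$$
with high probability. By Theorem 1, the implicit order attains this worst case up to a factor $1-\varepsilon$.

## 4. Discussion

**How common is the slowdown?** The features in Section 2 have no systematic conflict. Their pairwise cosines are centred and of order $d^{-1/2}$. Even so, no fixed ratio $d/K$ removes the slowdown. Within the range of Theorem 1, the exponent of $T_1$ approaches one only when $d\gg K\log K$.

**What makes it worse?** The factor $K/(d-K)$ is also the excess test error of a minimum-norm fit to unit noise [14]. Overfitting to the solved tasks is what suppresses the unsolved ones. On-policy sampling moves this error into the exponent of the training time.

**What makes it better?** If depths can be monitored, reversing the implicit order suffices in linear models. The following is the maximal-residual relaxation method [15], with on-policy actions.

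**Proposition 5.** *In Section 2, let $L\ge1$ and take any features with $\|\phi_k\|\le2$ and least Gram eigenvalue $\lambda>0$. Put $R=\max(1,\sqrt{K/\lambda})$. Always sample the task of largest $|r_k|$, and use $\eta=1/(4LR)$. Then $\mathbb E T_1\le\operatorname{poly}(K,L,1/\lambda)/p$.*

**What is not covered?** The finite target is essential, so the theorems do not apply to unregularized REINFORCE. Theorems 1 and 2 need two actions, isotropic Gaussian features and (3). In particular, they do not cover steps as small as those of Proposition 5. Theorem 2 determines its law only up to a constant. Theorem 3 holds at fixed problem size, and for nonlinear networks regularity is an assumption.

## 5. Conclusion

In regularized bandits with low initial performance, ray interference has an explicit description as continual learning in a shrinking null space. Rehearsal protects the solved tasks, while the waiting tasks absorb the errors. On random tasks this yields a sharp superpolynomial slowdown below capacity and an inverse-square-logarithmic learning curve at capacity. Extending these laws to sequential decision problems remains open.

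## A. Derivations for random tasks

Let $d\ge K$, fix $\delta>0$, and follow the first $m\le\min(K,(1-\delta)d)$ stages. "With high probability" (w.h.p.) refers to $K\to\infty$. Put
$$\varsigma=4\log K/L.$$
By (3), $\varsigma\le C^{-1}\sqrt{K/d}$ and $\eta\ge C\log K/K$. We choose $C$ after all other constants.

### A.1 Brownian representation

A task that has never been hit moves only through updates on other tasks, as also observed in [16]. This allows iterative Gaussian conditioning, as in [17]. Define the *clock* $v_k=\|\theta_k\|^2/d$, so that
$$v_k-v_{k-1}=b_k^2/(ds_k).$$

**Lemma 1.** *We have $ds_k\sim\chi^2_{d-k+1}$. On an enlarged probability space there are independent Brownian motions $B_1,\dots,B_K$, started at $1$, such that $r_i(\theta_k)=B_i(v_k)$ whenever $i\notin S_k$. The $v_k$ are stopping times in a filtration for which $B$ is Brownian.*

*Proof.* If new hits ever cease, complete the order by index. Until $j_k$ is hit, the iterate lies in the span of the features of $S_{k-1}$. The history, including the identity of $j_k$, thus depends on the other features only through their projections on that span. By induction, their orthogonal parts remain independent isotropic Gaussians.

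Reveal $\tilde\phi_k$, which gives the law of $s_k$. Then reveal
$$\xi_{ik}=\sqrt{d/s_k}\,\langle\phi_i,\tilde\phi_k\rangle,\qquad i\notin S_k.$$
These are fresh independent standard normals, and (2) gives
$$r_i(\theta_k)=r_i(\theta_{k-1})-b_k\xi_{ik}/\sqrt{ds_k}.$$
The variance $v_k-v_{k-1}$ is known before the $\xi_{ik}$ are revealed. Join the increments by Brownian bridges, and continue the paths of hit tasks independently. ∎

Let $G$ be the Gram matrix of all features. W.h.p., uniformly in $i$ and $k\le m$,
$$\|\phi_i\|\le1.1,\quad \lambda_{\min}(G)\ge K^{-5},\quad ds_k=(1+o(1))(d-k),\quad |\xi_{ik}|\le\log K. \tag{5}$$
For the eigenvalue bound, each $(G^{-1})_{ii}$ has law $d/\chi^2_{d-K+1}$. It exceeds $K^4$ with probability $O(K^{-3/2})$, so $\operatorname{tr}G^{-1}\le K^5$ w.h.p. The other claims are standard tail bounds.

Under (5), $\delta/2\le s_k\le1.21$ and $\|\theta_k\|\le K^3$. Along the segment from $\theta_{k-1}$ to $\theta_k$, each unhit depth changes by at most $\kappa=o(1)$ times the change in $r_{j_k}$. Below, failure probabilities refer to failing while (5) holds.

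### A.2 The tug-of-war

**Lemma 2.** *Let $u$ be the projection of $\theta-\theta_K$ on the span of the features of a set $S$. Suppose $\|u\|\le\rho\le K^4$, and disable hits outside $S$. Then $\|u\|$ never increases. Except with probability $K^{-10}$, it falls below $K^{-3}$ within $K^8e^{1.1L\rho}$ rounds.*

*Proof.* For $i\in S$ we have $r_i=-\langle\phi_i,u\rangle$. A hit on $i$ lowers $\|u\|^2$ by at least $\eta r_i^2$, so $|r_i|\le1.1\rho$ throughout. By (1) and (5), each round multiplies $\mathbb E\|u\|^2$ by at most $1-\Omega(K^{-7}e^{-1.1L\rho})$. Apply Markov's inequality. ∎

The run is *settled after stage $k$* when exactly $S_k$ has been hit and $\|\theta-\theta_k\|\le K^{-3}$. It then stays settled until a new task is hit, and all of $S_k$ is solved. Put
$$\underline r_k=\min_{i\notin S_k}r_i(\theta_k).$$

**Lemma 3.** *Fix $c>0$. Suppose the run is settled after stage $k-1$ and $\underline r_{k-1}\ge c$. For large $C$, the following hold except with probability $O(K^{-2})$:*

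1. *$b_k\le\underline r_{k-1}+\varsigma$, and the wait for the new hit is at least $K^{-7}e^{Lb_k}$ rounds.*
2. *The run settles after stage $k$ within $K^{10}e^{Lb_k}$ rounds.*
3. *Meanwhile, every unhit task has depth at least $c/2$.*

*Proof.* While the run is settled, an unhit task $i$ is hit with probability $\asymp e^{-Lr_i(\theta_{k-1})}/K$ per round. A task deeper than $\underline r_{k-1}+\varsigma$ therefore comes first with probability $O(K^{-3})$. With the same failure probability, the wait lies between $K^{-3}e^{L\underline r_{k-1}}$ and $K^2e^{L\underline r_{k-1}}$. This proves the first claim.

Write $j=j_k$ and $b=b_k$, and assume $\varsigma\le c/10$. Until another new task is hit,
$$\theta=\theta_k-y\tilde\phi_k/s_k+u,$$
where $u$ lies in the span of the old features. Initially $y=b$ and $\|u\|\le K^{-3}$. Old hits leave $y$ unchanged, and $r_j=y-\langle\phi_j,u\rangle$. For $0\le y\le b$, every unhit depth is at least
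$$b-\varsigma-\kappa(b-y)-1.1\|u\|. \tag{6}$$

*One exchange.* Suppose $j$ is hit when $y\ge b\sqrt\delta/8$ and $\|u\|\le K^{-3}$. The new value $y'=y-\eta s_kr_j$ satisfies
$$0.87y\le y'\le(1-\eta\delta/3)y,$$
and now $\|u\|\le0.12y$. By Lemma 2, old hits restore $\|u\|\le K^{-3}$ within $K^8e^{0.14Ly}$ rounds. During this repair, $j$ and all unhit tasks have depth at least $0.7y$. The probability that any of them interrupts it is $O(K^8e^{-0.56Ly})\le K^{-10}$.

After the repair, (6) shows that every unhit task is deeper than $j$ by at least
$$\eta\delta c/4-\varsigma\ge10\log K/L.$$
So, except with probability $O(K^{-9})$, the next hit outside $S_{k-1}$ is again on $j$ and comes within $K^2e^{Lb}$ rounds.

*Finishing.* After $O(1/\eta)\le K$ exchanges, $y<b\sqrt\delta/8$ and hence $\|\theta-\theta_k\|\le b/5$. Lemma 2, applied to $S_k$, settles the run within $K^8e^{0.22Lb}$ rounds. Unhit depths stay above $0.6b$, so an interruption has probability at most $K^{-10}$. Summing the times and failure probabilities completes the proof. ∎

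### A.3 Waiting tasks stay away from zero

**Lemma 4.** *There is $c=c(\delta)>0$ such that, for large $C$, w.h.p. $\underline r_k\ge c$ for all $k<m$.*

*Proof.* Take $c\le1/4$, and stop at the first $k$ with $\underline r_k<c$. W.h.p. all stages up to that point satisfy Lemma 3, and we consider only those stages. Set
$$\nu=\left\lceil\frac K{(\log K)^{3/2}}\right\rceil,\quad h=\frac{18c^2}{\delta K},\quad \Delta=(\nu+2)h,\quad \varsigma'=\frac{3\log\log K}L .$$
For large $K$, $\varsigma'\le\sqrt\Delta$ and $\Delta\log K=o(1)$. Call stage $l$ *low* if $b_l<2c$. Let $\tau_i$ be the first time $B_i$ has stayed below $2c-\varsigma'$ for an unbroken stretch of length $\Delta$. This is a Parisian stopping time [18].

Three facts hold w.h.p. on the clock range $[0,K^6]$.

**(i)** For all $i,u,u'$, we have $|B_i(u)-B_i(u')|=O\big(\sqrt{(|u-u'|+1/K)\log K}\big)$.

This follows from a union bound on a grid of mesh $1/K$.

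**(ii)** In each interval of length $\Delta$, at most $C_0K\Delta$ paths visit $(-\infty,2c]$ before their time $\tau_i$. Here $C_0$ is absolute.

Indeed, $\tau_i$ is the hitting time of a level at distance at least $1/2$, plus an independent variable. Its density is therefore at most $2$. After a visit to $(-\infty,2c]$, the time $\tau_i$ occurs within $2\Delta$ with probability bounded below by an absolute constant, because $\varsigma'\le\sqrt\Delta$. Each path thus has probability $O(\Delta)$ of such a visit in a given interval of length $2\Delta$. Apply Chernoff's bound and a union bound over a grid.

**(iii)** If a task stays unhit through $\nu$ consecutive stages and is below $2c-\varsigma'$ at the start of each, then more than $\nu/2$ of these stages are low.

Indeed, in each such stage that task is selected with probability at least $\omega$ times the probability of a stage that is not low, where $\omega\asymp e^{L\varsigma'}/K=\log^3K/K$. It survives $\nu/2$ stages that are not low with probability at most
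$$(1+\omega)^{-\nu/2}=e^{-\Omega((\log K)^{3/2})}.$$
Take a union bound over tasks and windows.

We also need a consequence of (i). Suppose $B_i(t)\le2c$, $i\notin S_{l-1}$, and $[v_{l-1},v_l]$ meets $[t-\Delta,t]$. Since $v_l-v_{l-1}\le2b_l^2/(\delta K)$,
$$b_l\le B_i(v_{l-1})+\varsigma\le2.1c+o(1)(1+b_l).$$
Hence $b_l\le3c$ and
$$v_l-v_{l-1}\le h. \tag{7}$$

Call $k$ *clean* if every window of at most $\nu$ consecutive stages up to $k$ contains at most $\nu/2$ low stages.

*If $k$ is clean and $i\notin S_k$, then $\tau_i>v_k$.* Otherwise (7) places the starts of $\nu$ consecutive stages inside $(\tau_i-\Delta,\tau_i)$. Then (iii) contradicts cleanness.

*Every $k$ is clean.* At a first failure, stage $k$ is low. Apply (7) with $i=j_k$ and $t=v_{k-1}$. All stages in the offending window start in $[t-\Delta,t]$. Each low stage $l$ there supplies a distinct path that is below $2c$ at time $v_{l-1}<\tau_{j_l}$. By (ii),
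$$\nu/2<18C_0c^2(\nu+2)/\delta,$$
which is false for small $c$.

Finally, if $r_i(\theta_k)<c$ for some $i\notin S_k$, then (i) forces $\tau_i\le v_k$. This is a contradiction. ∎

By Lemmas 3 and 4, w.h.p.
$$\frac{\log T_N}L=\max_{k\le K-N+1}b_k+O(\varsigma)\qquad\text{whenever }K-N+1\le m. \tag{8}$$

### A.4 Proof of Theorem 1

Take $m=K$ and $\varepsilon$ small. Put
$$v=\frac K{d-K},\qquad \Lambda=\sqrt{2v\log(K/N)}.$$
The final clock $v_K=\mathbf 1^\top G^{-1}\mathbf 1/d$ does not depend on the order. It has law $K/\chi^2_{d-K+1}$, so $v_K=(1+o(1))v$ w.h.p. Note that $\delta v\le K/d\le v\le1/\delta$.

*Upper bound.* By reflection, a path exceeds $1+(1+\varepsilon)\Lambda$ before time $(1+\varepsilon)v$ with probability at most $(N/K)^{1+\varepsilon}$. For small $x_0$, Chebyshev's inequality shows that w.h.p. fewer than $N$ paths do so. At the start of each stage $k\le K-N+1$, at least $N$ tasks are unhit. Hence $b_k\le1+(1+\varepsilon)\Lambda+\varsigma$.

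*Lower bound.* We find $N$ paths that escape selection until they are very deep.

W.h.p., $\sum_i\sup_{u\le2v}|B_i(u)|^4=O(K)$. By Cauchy–Schwarz, any $\beta K$ stages advance the clock by $O(\sqrt\beta\,v)$. Fix $\beta$ so that this is at most $\varepsilon v$. Then $k_1=K-\lfloor\beta K\rfloor$ satisfies $v_{k_1}\ge(1-2\varepsilon)v$.

By Brownian scaling, we can choose $Q$ and $0<q\le\beta$ such that, for all $u>0$,
$$\Pr\Big(\sup_{[0,2u]}B>1+Q\sqrt u\Big)<\beta/2,\qquad \Pr\Big(\inf_{[u,2u]}B>1+3Q\sqrt{2u}\Big)\ge q.$$
Let $k_0=\lfloor qK/4\rfloor$. By Lemma 4 and the choice of $\beta$, we have $c_1v\le v_{k_0}\le\varepsilon v$ for a constant $c_1>0$.

Cover $[c_1v,2v]$ by finitely many dyadic intervals and apply the law of large numbers. W.h.p., at every time $u$ in this range, fewer than $\beta K$ paths exceed $1+Q\sqrt u$, and at least $qK/2$ exceed $1+3Q\sqrt u$. For large $C$ we have $\varsigma\le Q\sqrt{c_1v}$, so
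$$b_k\le1+2Q\sqrt{v_{k-1}}\qquad(k_0<k\le k_1). \tag{9}$$
Moreover, at least $qK/4$ tasks outside $S_{k_0}$ lie above $1+3Q\sqrt{v_{k_0}}$ at time $v_{k_0}$. Given the past, their future increments are independent.

For one such task, write $W(t)=(B_i(vt)-1)/\sqrt v$ and require:

- $W(t)>2Q\sqrt t$ on $[v_{k_0}/v,2\varepsilon]$, and $W(2\varepsilon)\ge3Q+2$;
- on $[2\varepsilon,1-2\varepsilon]$, its increment exceeds $(1-4\varepsilon)\sqrt{2\log(K/N)}$ and its bridge stays above $-1$;
- on $[1-2\varepsilon,2]$, it stays above $W(1-2\varepsilon)-1$.

Apart from the increment, which is independent of the bridge, each requirement has probability bounded below by a constant. The Gaussian tail therefore gives total probability at least $(N/K)^{1-3\varepsilon}$ for small $x_0$.

After decreasing $x_0$ again, the expected number of these paths is at least $2N$ and tends to infinity. So w.h.p. there are at least $N$. By (9), none is selected up to stage $k_1$. One of them must be among the first $K-N+1$ tasks hit, and its stage has $b_k\ge1+(1-4\varepsilon)\Lambda$.

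Combine both bounds with (8) and rescale $\varepsilon$. ∎

### A.5 Proof of Theorem 2

Take $m=K-N+1$ and $\delta=x/2$. Define
$$U_k=\sum_{i\notin S_k}r_i(\theta_k)^2,\qquad W_k=\sum_{i\notin S_k}r_i(\theta_k)^4.$$
Stop if $U_k>2K$, if an unhit depth exceeds $\log K$ in absolute value, or if a selected pair $(b_k,s_k)$ violates Lemma 3 or (5). Before stopping, $b_k=O(1)$. Hence $w_k:=v_k-v_{k-1}=O(1/K)$ and $v_k=O(1)$.

Condition on the past and on $(j_k,s_k)$. By Lemma 1,
$$\mathbb E[U_k-U_{k-1}]=-b_k^2+(K-k)w_k=o(1),$$
$$\mathbb E[W_k-W_{k-1}]\le6w_kU_{k-1}+3Kw_k^2 .$$
Both conditional variances are $O(\log^6K)$. Doob's inequality gives, uniformly in $k$ and w.h.p.,
$$U_k=K+o(K),\qquad W_k\le K(1+6v_k)+o(K). \tag{10}$$
Since the clock is bounded, w.h.p. no path reaches $\pm\log K$. Thus the process does not stop before stage $m$.

The smallest unhit depth is at most their root mean square, so
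$$b_k\le(1-k/K)^{-1/2}+\varsigma+o(1).$$
With (8), this proves the upper bound.

For the lower bound, let $\ell=1/\sqrt{26x}$. If $\ell\le1$, use $b_1=1$. Otherwise, suppose that $b_k\le\ell$ for all $k\le m$. Then
$$v_m\le\int_x^1\min(\ell^2,1/y)\,\frac{dy}y+O(\varsigma)+o(1)=\ell^2(1+\log26)-1+O(\varsigma)+o(1).$$
Cauchy–Schwarz gives $U_m^2\le(K-m)W_m$. By (10),
$$26\ell^2=\frac1x\le1+6v_m+o(1)\le25.6\,\ell^2-5+O(\varsigma)+o(1).$$
This is false for large $C$ and $K$. Now apply (8). ∎

## B. Derivations for general networks

### B.1 Proof of Theorem 3

For $i=(k,a)$ put
$$x_i=Lg_i-\log\frac{\pi_k^*(a_k)}{\pi^*_k(a)},$$
and put $x_{k,a_k}=0$. Then $\pi_k(a)\propto\pi_k^*(a)e^{-x_{k,a}}$, and
$$f_i:=\frac{\partial\Psi}{\partial x_i}=\pi_k(a)\big(x_i-\mathbb E_{\pi_k}x_{k,\cdot}\big).$$
Rescale time by $L$, which affects none of the claims. The flow becomes
$$\dot\theta=-\sum_if_i\nabla g_i,\qquad \dot\Psi=-L\|\dot\theta\|^2.$$
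Since $\Psi$ is bounded, $\int\|\dot\theta\|^2dt=O(1/L)$.

Let $\Psi_S(x_S)$ be the limit of $\Psi$ as the coordinates outside $S$ tend to $+\infty$. The quantity $\langle x_S,\nabla\Psi_S\rangle$ is the sum over contexts of the variance of $x_{k,\cdot}$ under the restricted policy. On bounded sets, therefore,
$$\langle x_S,\nabla\Psi_S\rangle\ge c\|x_S\|^2. \tag{11}$$
If $x_S$ is bounded and $X=\min_{i\notin S}x_i$ is large, then
$$|\Psi-\Psi_S|+\|f_S-\nabla\Psi_S\|=O(Xe^{-X}),\qquad f_i\asymp x_ie^{-x_i}\quad(i\notin S). \tag{12}$$

We use induction on $m$. Let $S=S_{m-1}$. Assume that at $t_{m-1}$, the iterate tends to the start of stage $m$ and $x_S\to0$.

*The plateau.* Let $s^*$ be the duration of the stage in (4). By regularity and compactness, there are a compact neighbourhood $U$ of its path and a number $\gamma>0$ with the following property. On $U$, the gradients of $S$ and of all components within $\gamma$ of the smallest remaining depth are uniformly independent.

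Fix a small $\epsilon$ and then a large $R$. Define a clock by $\dot s=F:=\sum_{i\notin S}f_i$, starting from zero. Stop at the first time $t'$ at which $\theta$ leaves $U$, $\|x_S\|=\epsilon$, $s=s^*+1$, or $X=R$. This time is finite, because $F$ is bounded below for fixed $L$.

Monotonicity of $\Psi$ and (12) give
$$\Psi_S(x_S)\le\Psi_S(0)+O(Re^{-R})+o(1).$$
By (11), this excludes $\|x_S\|=\epsilon$ when $R$ is large.

Components more than $\gamma$ behind the leader carry an exponentially small share of $F$. Uniform independence thus gives $\|f_S\|+F=O(\|\dot\theta\|)$. By (11) and (12), it follows that $\|x_S\|=O(\|\dot\theta\|)$.

Let $E(\theta)$ be the pseudoinverse of the Jacobian of $g_S$, and set $\tilde\theta=\theta-E(\theta)x_S/L$. Then
$$\frac{d\tilde\theta}{dt}=P\dot\theta-\frac{\dot E\,x_S}L=-\sum_{i\notin S}f_iP\nabla g_i+O\big(\|\dot\theta\|^2/L\big).$$
The last term integrates to $O(L^{-2})$. In the new clock,
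$$\theta(s)=\theta(0)-\int_0^s\sum_{i\notin S}\frac{f_i}F\,P\nabla g_i\,ds'+O(1/L).$$

The weights $f_i/F$ form a probability vector, and they tend to zero wherever $i$ is a fixed distance behind the leader. Take a uniformly convergent subsequence of paths and a weak-* limit of the weights. The limit solves (4), so it agrees with the sequential path up to $s^*$.

The limit cannot continue beyond $s^*$. The single leader's depth would become negative, contrary to $X\ge R$. Hence, for large $L$, the flow stops because $X=R$, and $\theta(t')$ tends to the endpoint $\vartheta$ of the stage.

Along (4), tied leaders have equal derivatives almost everywhere. The smallest remaining depth thus has derivative $-\|\theta'\|^2$, and its maximum is $b_m$. By (12),
$$t'-t_{m-1}=\int\frac{ds}F=\int\exp\Big(L\min_{i\notin S}g_i+o(L)\Big)\,ds=e^{Lb_m+o(L)}.$$
Throughout this interval, the policy is within $O(\epsilon+e^{-R})$ of the restricted target.

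*The jump.* Now let $x=x_{S_m}$, which is bounded at $t'$. Let $\Gamma$ be the Gram matrix of the gradients of $S_m$ at $\vartheta$, and put $V=x^\top\Gamma^{-1}x$. All other depths are bounded away from zero near $\vartheta$.

While $V\le V(t')+1$ and $\theta$ lies in a small enough ball around $\vartheta$, (11) and (12) give
$$\dot V=-2L\langle x,\nabla\Psi_{S_m}\rangle+O\big(L\|\theta-\vartheta\|\,\|x\|^2\big)+O(e^{-cL})\le-c'LV+O(e^{-cL}).$$
So $x$ stays bounded and reaches norm $1/L$ within time $O(\log L/L)$. In that time $\theta$ moves by $O(1/L)$, so it stays in the ball.

This completes the induction. Since $\epsilon$ and $1/R$ can be arbitrarily small, it proves the first three claims. It also bounds the learned coordinates through all later stages. After the last stage the exponential error term is absent and $V$ keeps decreasing, which proves the fourth claim. ∎

### B.2 Proof of Corollary 4

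*Regularity.* With a single leader, the path is a straight line. Suppose $j$ catches the leader $i$, and write $u_i=P\nabla g_i$. Catching up means $\langle u_j-u_i,u_i\rangle>0$. It follows that $\langle u_j-u_i,u_j\rangle>0$ and $\|u_j\|>\|u_i\|$. Every velocity allowed by (4) therefore hands the lead to $j$, and a stage contains fewer than $M$ switches.

Fix one of the finitely many possible sequences of leaders, and work in depth coordinates. The first segment of a stage maps the space of remaining depths linearly onto the hyperplane where that segment ends. Each later segment is transversal to its starting and ending hyperplanes, so it maps one isomorphically onto the other. The last hyperplane is the state space of the next stage.

A tie at the start of a stage, a triple tie, or a tie at depth zero thus confines the initial depths to a proper subspace. The map from $\theta_0$ to these depths is affine and onto. The exceptional initializations therefore form a null set.

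*The inequality.* Let $\theta^*$ be the nearest point to $\theta_0$ at which all depths vanish. With leader $i$,
$$\frac d{ds}\|\theta-\theta^*\|^2=-2g_i,\qquad \frac d{ds}g_i^2=-2g_i\|P\nabla g_i\|^2 .$$
Stage $m$ therefore lowers $\|\theta-\theta^*\|^2$ by at least $b_m^2/D^2$. Sum over $m$ and use $\|\theta_0-\theta^*\|^2\le\sum_ig_i(\theta_0)^2/\lambda$. ∎

## C. Proof of Proposition 5

Let $\theta^*$ be the minimum-norm solution, so $\|\theta^*\|\le R$. Write $\rho=\max_k|r_k|$. Each hit lowers $\|\theta-\theta^*\|^2$ by at least
$$\eta\rho^2\ge\frac{\eta\lambda}K\|\theta-\theta^*\|^2.$$
Hence $\|\theta-\theta^*\|\le R$ always, and all tasks are solved after $O\big(K\log(2LR)/(\eta\lambda)\big)$ hits.

It remains to bound the wait for a hit. Let $\mathcal F=\{y:\max_k|r_k(y)|\le1\}$, which contains the initial point. For $y\in\mathcal F$, a hit changes $\|\theta-y\|^2$ by at most
$$-2\eta\rho\big((1-2\eta)\rho-1\big).$$
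If $(1-2\eta)\rho\ge1$, the distance to $\mathcal F$ does not increase.

Otherwise $\theta^*+(1-2\eta)(\theta-\theta^*)\in\mathcal F$. The distance before the hit is then at most $2\eta R$, and the step has length at most $4\eta R$.

Thus the distance to $\mathcal F$ never exceeds $6\eta R$, and $\rho\le1+12\eta R=1+3/L$. Each hit takes $O(e^{L\rho})=O(1/p)$ rounds in expectation. ∎
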